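# A Short Proof of the Weak Convergence of the Counterfactual Copula Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Lai and Su (2023) on the joint weak convergence of the empirical and counterfactual copula processes. An exact identity splits the error of the counterfactual distribution estimator into a sample mean and two remainders. One remainder is handled by conditioning on the covariates, and the other by integrating a pointwise moment bound. No theory of U-processes or uniform rate for kernel estimators is needed. The theorem as printed omits support conditions that its proof uses. We state these conditions in a weak form and show by counterexamples that the theorem is false without them. Every other assumption is kept or weakened.

## 1 Introduction

A policy that shifts covariates can change the dependence between two outcomes as well as their marginal distributions. To measure this change in advance, Lai and Su (2023), henceforth LS, study the bivariate outcomes

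$$Y=g(X,\varepsilon)\quad\text{and}\quad Y^*=g(X^*,\varepsilon),$$

where the policy replaces $X$ by $X^*$. They estimate the copula of the unobserved $Y^*$ by kernel reweighting. Their main result, Theorem 1, says that this estimator and the empirical copula of $Y$ have a joint centered Gaussian limit at rate $\sqrt n$, and so do smooth functionals of the two.

Their proof, the only one we know of, follows Rothe (2010). It expands the reciprocal of a kernel density estimator and obtains two degenerate U-processes. These are bounded by the inequalities of Sherman (1994) once several function classes have been shown to be Euclidean. The proof also uses the uniform rates of Hansen (2008), a Donsker theorem for smooth functions, expansions of the quantile processes, and the theorem of Segers (2012).

We replace this argument with three observations.

1. The weights depend only on the covariates. Given the covariates, the effect of estimating the weights is a sum of independent terms, so mean-square consistency of the weights suffices, with no rate.
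2. The conditional bias is the integral of a density over part of a bounded set. A moment bound for this density at a single point therefore controls the supremum of the bias.
3. One deterministic lemma passes from distribution functions to copulas for both estimators, even if some weights are negative.

Several ingredients come from earlier work. Separating weighted residuals from a conditional bias is standard for matching estimators (Abadie and Imbens, 2006). Lin, Ding and Han (2023) and Lin and Han (2022) show that the weights implied by a smoother estimate a density ratio; see also Han and Ding (2026). Those papers treat a scalar parameter, and their results for kernels rely on a bias correction. The variance count in our Lemma 1(ii) is the usual one for kernel U-statistics (Powell, Stock and Stoker, 1989). Differentiability of the copula map is due to Bücher and Volgushev (2013). We follow the argument of Segers (2015) and note that it does not need monotonicity. What we add is the second observation and the short proof that results from combining the three.

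The statement in LS needs a correction. Their proof uses the interior order of the kernel bias at every point and treats the supports of the counterfactual outcomes as intervals. Neither follows from their assumptions, and the printed theorem is false. We prove its whole conclusion under conditions weaker than the printed ones together with these two tacit ones.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. Appendix A contains the proofs.

## 2 Identification and Estimation

Let $F$ and $F^*$ be the cumulative distribution functions (CDFs) of $Y$ and $Y^*$, defined on $\bar{\mathbb R}^2=[-\infty,\infty]^2$, and let $C$ and $C^*$ be their copulas. The covariates $X,X^*\in\mathbb R^d$ have supports $\mathcal X,\mathcal X^*$ and Lebesgue densities $f,f^*$, with $f>0$ on $\mathcal X$. We observe independent copies $Z_i=(Y_i,X_i,X_i^*)$, $i\le n$, of $Z=(Y,X,X^*)$. The dependence between $X$ and $X^*$ is unrestricted.

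**Assumption I** (Identification)

- **I1** $\varepsilon$ is independent of $(X,X^*)$.
- **I2** $\mathcal X^*\subseteq\mathcal X$.
- **I3** $F$ and $F^*$ have continuous margins.

Write $m_y(x)=P(Y\le y\mid X=x)$ and $w=f^*/f$. Ratios with numerator $f^*$ are set to zero outside $\mathcal X^*$. By I1, $m_y(x)=P(g(x,\varepsilon)\le y)$ for almost every $x\in\mathcal X$. Hence

$$F^*(y)=\mathrm E[m_y(X^*)]=\mathrm E[w(X)m_y(X)]=\mathrm E[w(X)1\{Y\le y\}].\tag{1}$$

Let $\widehat F$ be the empirical CDF of the $Y_i$. For a kernel $K$ and a bandwidth $h=h_n$, put $K_h(z)=h^{-d}K(z/h)$ and

$$\widehat F^*(y)=\frac1n\sum_{i=1}^nW_i1\{Y_i\le y\},\qquad W_i=\sum_{j=1}^n\frac{K_h(X_i-X_j^*)}{\sum_{\ell=1}^nK_h(X_\ell-X_j^*)}.$$

The weights sum to $n$ but may be negative. Thus $\widehat F^*$ belongs to the set $\mathbb D$ of distribution functions of finite signed measures on $\mathbb R^2$ with total mass one. For $G\in\mathbb D$ with margins $G_1,G_2$, define

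$$\Phi(G)(u)=G\big(G_1^{-1}(u_1),G_2^{-1}(u_2)\big),\qquad G_k^{-1}(s)=\inf\{z\in\bar{\mathbb R}:G_k(z)\ge s\}.$$

Sklar's theorem gives $C=\Phi(F)$ and $C^*=\Phi(F^*)$. The estimators of LS are $\widehat C=\Phi(\widehat F)$ and $\widehat C^*=\Phi(\widehat F^*)$.

## 3 Asymptotic Theory

We begin with the smoothness condition of Segers (2012) and the conditions on the smoother.

**Assumption C** (Copulas). For $k=1,2$, the partial derivatives $\partial_kC$ and $\partial_kC^*$ exist and are continuous on $\{u\in[0,1]^2:0<u_k<1\}$.

**Assumption K** (Kernel). $K$ is bounded, is zero outside $[-1,1]^d$, and integrates to one. For some integer $r\ge2$, its moments of orders $1,\dots,r-1$ vanish.

**Assumption B** (Bandwidth). $h\to0$, $\sqrt n\,h^d\to\infty$, and $\sqrt n\,h^r\to0$.

**Assumption S** (Smoothness and Support)

- **S1** $f$ is bounded and bounded away from zero on $\mathcal X$. It is $r$ times differentiable, with bounded derivatives, on the interior of $\mathcal X$.
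- **S2** $Y$ takes values in a bounded set $\mathcal Y$. It has a conditional density $p(t\mid x)$ whose derivatives in $x$ of orders $1,\dots,r$ are bounded on $\mathcal Y\times\mathcal X$.
- **S3** $f^*$ is bounded.

Assumptions K, B and S follow from those with the same letters in LS, where as usual we read bounded derivatives as including order zero. We do not need their symmetry and smoothness of $K$, their smoothness of $f^*$, their moment conditions, or the logarithmic factor in their bandwidth condition.

LS impose Assumption C on $C$ alone. They require instead that $F^*$ be twice continuously differentiable, with density bounded away from zero, on the product of its bounded marginal supports. Their uniform expansion of the quantile processes needs these supports to be intervals. In that case each $F_k^*$ has a continuously differentiable inverse, so $C^*$ satisfies Assumption C.

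The last assumption concerns the boundary of $\mathcal X$. Call $x+[-h,h]^d$ the *window* of $x$. Call $x\in\mathcal X^*$ an *edge point* if its window is not contained in the interior of $\mathcal X$. Let

$$\pi_n=P(X^*\text{ is an edge point}),\qquad \bar f(x)=\mathrm E[K_h(X-x)].$$

**Assumption E** (Edge Points)

- **E1** For some $c>0$, all large $n$ and every edge point $x$, we have $\bar f(x)\ge c$, and $|p(t\mid x')-p(t\mid x)|\le h/c$ for all $t\in\mathcal Y$ and all $x'\in\mathcal X$ in the window of $x$.
- **E2** $\sqrt n\,h\pi_n\to0$.

Assumption E is vacuous when there are no edge points. That is the setting in which the calculations of LS apply, since the proof of their Lemma 1 uses a bias of order $h^r$ everywhere. Assumption E also allows $\mathcal X^*$ to reach the boundary. For example, it follows from the other assumptions if $d=1$, $r=2$, $\mathcal X$ is an interval, and $K$ is symmetric and nonnegative.

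Our first proposition linearizes $\widehat F^*$, with the influence function found by Rothe (2010) and LS. For $(x',x)\in\mathcal X\times\mathcal X^*$, let $L(x',x)=K_h(x'-x)/\bar f(x)$, and define

$$\psi_y(Z)=m_y(X^*)+w(X)\big[1\{Y\le y\}-m_y(X)\big],$$

$$B_n(y)=\mathrm E\big[L(X_1,X_2^*)\{m_y(X_1)-m_y(X_2^*)\}\big].$$

**Proposition 1.** *Let Assumptions I, K, B, S and E1 hold, and let $\sqrt n\,h\pi_n=O(1)$. Then the weights are well defined with probability tending to one, and uniformly in $y\in\bar{\mathbb R}^2$,*

$$\widehat F^*(y)=\frac1n\sum_{i=1}^n\psi_y(Z_i)+B_n(y)+o_p(n^{-1/2}),\qquad B_n(y)=O(h^r+h\pi_n).$$

Our second proposition linearizes $\Phi$. For a CDF $G$ with continuous margins, let $\mathbf G(y)=(G_1(y_1),G_2(y_2))$, which maps $\bar{\mathbb R}^2$ onto $[0,1]^2$. Let $\mathbb T_G$ consist of the functions $\alpha\circ\mathbf G$, where $\alpha$ is continuous on $[0,1]^2$ and both $\alpha_1=\alpha(\cdot,1)$ and $\alpha_2=\alpha(1,\cdot)$ vanish at $0$ and $1$.

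**Proposition 2.** *Let $G$ be a CDF with continuous margins whose copula $\Gamma$ has the smoothness in Assumption C. Then $\Phi:\mathbb D\subset\ell^\infty(\bar{\mathbb R}^2)\to\ell^\infty([0,1]^2)$ is Hadamard differentiable at $G$ tangentially to $\mathbb T_G$, with*

$$\Phi'_G(\alpha\circ\mathbf G)(u)=\alpha(u)-\sum_{k=1}^2\partial_k\Gamma(u)\,\alpha_k(u_k).$$

*Here $\partial_k\Gamma(u)$ is set to zero when $u_k\in\{0,1\}$.*

Together, the two propositions give the theorem of LS. The arrow $\Rightarrow$ denotes weak convergence.

**Theorem 1.** *Under Assumptions I, C, K, B, S and E,*

$$\sqrt n\,\big(\widehat C-C,\ \widehat C^*-C^*\big)\Rightarrow(\mathbb C,\mathbb C^*)\quad\text{in }\ell^\infty([0,1]^2)\times\ell^\infty([0,1]^2),$$

*where $(\mathbb C,\mathbb C^*)$ is a tight centered Gaussian process. If a map $\nu$ from $\ell^\infty([0,1]^2)$ to a normed space $\mathcal V$ is Hadamard differentiable at $C$ and $C^*$, then*

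$$\sqrt n\,\big(\nu(\widehat C)-\nu(C),\ \nu(\widehat C^*)-\nu(C^*)\big)\Rightarrow\big(\nu'_C(\mathbb C),\ \nu'_{C^*}(\mathbb C^*)\big)\quad\text{in }\mathcal V\times\mathcal V,$$

*and this limit is also centered Gaussian.*

## 4 Counterexamples

This section is not used in the proof of Theorem 1. It shows that none of E2, E1 and the condition on $C^*$ can be omitted. Each example has $d=1$ and satisfies all the assumptions printed in LS. We specify only the conditional law of $Y$, since any such law can be realized as $g(X,\varepsilon)$ with $\varepsilon$ independent of $(X,X^*)$. Examples 2 and 3 use the Epanechnikov kernel, $r=2$ and $h=n^{-1/3}$.

**Example 1** (E2 fails). The familiar boundary bias of kernel regression (Fan and Gijbels, 1996) can survive averaging. Let $X$ and $X^*$ be uniform on $[0,1]$, and for $y\in[0,1]^2$ let

$$m_y(x)=y_1y_2+\tfrac12x^2\gamma(y),\qquad\gamma(y)=y_1(1-y_1)y_2(1-y_2).$$

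Take $K(z)=\frac38(3-5z^2)$ on $[-1,1]$, $r=4$ and $h=n^{-1/4}$. For $s\in[0,1]$, put

$$A(s)=\int_s^1zK(z)\,dz=\tfrac3{32}(1-s^2)(1-5s^2),\qquad J(s)=\int_{-1}^sK(z)\,dz=\tfrac12+\tfrac18(9s-5s^3).$$

Since $J\ge\frac12$, E1 holds. Also $\sqrt n\,h\pi_n=2$, so Proposition 1 applies.

The function $\mathrm E[L(X,x)(X^2-x^2)/2]$ is zero on $[h,1-h]$ and $O(h^2)$ on $[0,h]$. At $x=1-hs$ it equals $-hA(s)/J(s)+O(h^2)$. Integrating over $x$ gives $\sqrt nB_n\to-\kappa\,\gamma\circ\mathbf F^*$ uniformly, where $\kappa=\int_0^1A/J$.

To see that $\kappa>0$, let $s_0=5^{-1/2}$. The function $J$ is concave and $J(1)>J(s_0)$. Hence $1/J-1/J(s_0)$, like $A$, is positive on $[0,s_0)$ and negative on $(s_0,1)$. As $\int_0^1A=0$, we get $\kappa=\int_0^1A\,\{1/J-1/J(s_0)\}>0$.

Because $\gamma$ has zero margins, the argument of Section A.3 now yields $\sqrt n(\widehat C^*-C^*)\Rightarrow\mathbb C^*-\kappa\gamma$. This limit is not centered. So $o(1)$ in E2 cannot be relaxed even to $O(1)$.

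**Example 2** (E1 fails). Let $X$ and $X^*$ be independent and uniform on $\bigcup_{k\ge1}[2k,2k+2^{-k}]$. Let $Y$ be independent of them and uniform on $[0,1]^2$. Then $\pi_n=O(h\log(1/h))$, so E2 holds. For $n=2^k$, the probability that the $k$th interval contains some $X_j^*$ but no $X_i$ tends to $e^{-1}(1-e^{-1})$. On this event a denominator in the weights is zero, and the estimator is undefined.

**Example 3** (The outcome supports have gaps). Let $X$ be uniform on $[-\frac12,\frac12]$. Let $X^*$ have mean $\mu$ and a smooth density supported in $[0.1,0.3]$. There are no edge points for large $n$. Take

$$p(t\mid x)=\tfrac14\{1+x\operatorname{sgn}(t_1t_2)\}\quad\text{on }([-2,-1]\cup[1,2])^2.$$

Then $C(u)=u_1u_2$, whereas $C^*(u)=u_1u_2+\mu\prod_k(\frac12-|u_k-\frac12|)$.

Displays (A.3) and (A.4) below do not use Assumption C. Write the limit of $\sqrt n(\widehat F^*-F^*)$ in (A.4) as $\alpha\circ\mathbf F^*$. At $u=(\frac12,\frac12)$, (A.3) and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) give

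$$\sqrt n(\widehat C^*-C^*)(u)\Rightarrow\alpha(u)-\tfrac12\sum_{k=1}^2\big\{\alpha_k(\tfrac12)+\mu|\alpha_k(\tfrac12)|\big\}.$$

Each $\alpha_k(\frac12)$ has variance $\mathrm E[w(X)^2]/4>0$, so this limit has a negative mean. Bücher, Segers and Volgushev (2014) study the same phenomenon for the ordinary empirical copula.

## 5 Conclusion

The limit theorem for the counterfactual copula follows from two moment bounds, a maximal inequality for weighted indicators, and the delta method. The argument needs no smoothness of the kernel or of the counterfactual covariate density. It also displays the boundary bias, which shows why a condition on the support is required. We have not considered the bootstrap result of LS.

## Appendix A Technical Proofs

We write $a\lesssim b$ if $a\le Mb$ for all large $n$, where $M$ depends neither on $n$ nor on the points $x,x',y,t$. The $L^q(P)$ norm is $\|\cdot\|_q$. Put $\delta=(nh^d)^{-1/2}$, so that $\delta=o(n^{-1/4})$ by Assumption B. Lemmas 1 and 2 are proved in Section A.4.

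### A.1 Proof of Proposition 1

Away from the edge points, $\bar f=f+O(h)$ on $\mathcal X^*$ by S1. Together with E1, this bounds $\bar f$ away from zero on $\mathcal X^*$. Since $K$, $f$ and $f^*$ are bounded, Lemma 1 applies to $L$ and to $|L|$.

Let $L_{ij}=L(X_i,X_j^*)$ and $D_j=n^{-1}\sum_iL_{ij}$. As $\mathrm E[L(X,x)]=1$, Lemma 1(i) gives

$$\|D_j-1\|_2\lesssim\delta,\qquad\max_j|D_j-1|=o_p(1).\tag{A.1}$$

We may therefore work on the event $\Omega_n=\{\min_jD_j\ge\frac12\}$, which depends only on the covariates. On this event $W_i=n^{-1}\sum_jL_{ij}/D_j$ is well defined, and

$$\widehat F^*(y)-\frac1n\sum_i\psi_y(Z_i)
=\underbrace{\frac1n\sum_i\{W_i-w(X_i)\}\big[1\{Y_i\le y\}-m_y(X_i)\big]}_{\text{Term I}}
+\underbrace{\frac1n\sum_i\{W_im_y(X_i)-m_y(X_i^*)\}}_{\text{Term II}}.$$

**Term I.** Let $w_n=K_h*(f^*/\bar f)$, so that $w_n(x')=\mathrm E[L(x',X^*)]$. By (A.1) and Lemma 1(i),

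$$\max_i|W_i-w_n(X_i)|\le\max_i\Big|\frac1n\sum_jL_{ij}-w_n(X_i)\Big|+\max_j\Big|\frac1{D_j}-1\Big|\cdot\max_i\frac1n\sum_j|L_{ij}|=o_p(1).$$

Convolution with a rescaled kernel of integral one is uniformly bounded on $L^1(\mathbb R^d)$ and converges strongly to the identity. Hence, in turn, $\bar f\to f$, $f^*/\bar f\to w$ and $w_n\to w$ in $L^1(\mathbb R^d)$. Since $w_n$, $w$ and $f$ are uniformly bounded, $\mathrm E[(w_n-w)^2(X)]\to0$. It follows that

$$\eta_n^2\equiv\frac1n\sum_i\{W_i-w(X_i)\}^2=o_p(1).$$

Given all the covariates, the weights are constants, and by I1 the $Y_i$ are independent with CDFs $y\mapsto m_y(X_i)$. Lemma 2 bounds the conditional mean of $\sqrt n\sup_y|\text{Term I}|$ by a constant times $\eta_n$. The conditional Markov inequality then gives $\sup_y|\text{Term I}|=o_p(n^{-1/2})$.

**Term II.** Fix $t\in\mathcal Y$ and, suppressing $t$, let

$$H(x',x)=L(x',x)\{p(t\mid x')-p(t\mid x)\},\qquad\beta(x)=\mathrm E[H(X,x)].$$

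Write $H_{ij}=H(X_i,X_j^*)$ and $N_j=n^{-1}\sum_iH_{ij}$. Since $m_y(x)$ is the integral of $p(t\mid x)$ over $\{t\in\mathcal Y:t\le y\}$, Term II and $B_n(y)$ are the integrals of $n^{-1}\sum_jN_j/D_j$ and $\mathrm E H_{12}$ over the same set. Therefore

$$\sup_y|\text{Term II}-B_n(y)|\le\int_{\mathcal Y}|R(t)|\,dt,\tag{A.2}$$

where

$$R(t)=\Big(\frac1{n^2}\sum_{i,j}H_{ij}-\mathrm EH_{12}\Big)+\frac1n\sum_j\frac{N_j(1-D_j)}{D_j}.$$

It remains to bound $R(t)$ for one $t$ at a time.

By S2 and E1, $|H|\lesssim h|L|$. Thus Lemma 1 applies to $H/h$, and $|\beta|\lesssim h$. If $x$ is not an edge point, then

$$\beta(x)=\frac1{\bar f(x)}\int K(z)\{p(t\mid x+hz)-p(t\mid x)\}f(x+hz)\,dz=O(h^r).$$

Indeed, the Taylor polynomial of degree $r-1$ of the factor multiplying $K(z)$ has no constant term, so it integrates to zero against $K$. Consequently

$$\mathrm E|\beta(X^*)|\lesssim h^r+h\pi_n\lesssim n^{-1/2}.$$

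As $\mathrm EH_{12}=\mathrm E\beta(X^*)$ and $\mathcal Y$ is bounded, this proves the bound on $B_n$. As $\beta$ is bounded, it also gives $\|\beta(X^*)\|_2\lesssim n^{-1/4}$. By Lemma 1(i),

$$\|N_j\|_2\lesssim h\delta+\|\beta(X^*)\|_2\lesssim n^{-1/4}.$$

Apply Lemma 1(ii) to the first part of $R(t)$, and the Cauchy–Schwarz inequality and (A.1) to the second. Uniformly in $t$, we obtain

$$\mathrm E\big[|R(t)|1_{\Omega_n}\big]\lesssim hn^{-1/2}+n^{-1/4}\delta=o(n^{-1/2}).$$

By Fubini's theorem and Markov's inequality, the right side of (A.2) is $o_p(n^{-1/2})$. ∎

### A.2 Proof of Proposition 2

Let $\tau_n\downarrow0$, and let $G_n\in\mathbb D$ satisfy $G_n=G+\tau_n\,\alpha\circ\mathbf G+o(\tau_n)$ with $\alpha\circ\mathbf G\in\mathbb T_G$. All remainders in this proof are uniform. For $u\in[0,1]^2$, put $q_k=G_{nk}^{-1}(u_k)$ and $v=\mathbf G(q)$.

Right continuity and the definition of $q_k$ give

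$$G_{nk}(q_k-)\le u_k\le G_{nk}(q_k),$$

whether or not $G_{nk}$ is monotone. (The left limit at $-\infty$ is read as zero.) The jumps of $G_{nk}$ are $o(\tau_n)$, because $G_{nk}$ is within $o(\tau_n)$ of a continuous function. Hence

$$u_k=G_{nk}(q_k)+o(\tau_n)=v_k+\tau_n\alpha_k(v_k)+o(\tau_n).$$

In particular $v-u\to0$ uniformly. Since $\alpha$ is uniformly continuous and $G=\Gamma\circ\mathbf G$,

$$v_k-u_k=-\tau_n\alpha_k(u_k)+o(\tau_n),\qquad\Phi(G_n)(u)=\Gamma(v)+\tau_n\alpha(u)+o(\tau_n).\tag{A.3}$$

The function $\lambda_k(u)=\partial_k\Gamma(u)\alpha_k(u_k)$ is continuous on the closed square, because $0\le\partial_k\Gamma\le1$ and $\alpha_k(0)=\alpha_k(1)=0$. Change one coordinate at a time and apply the mean value theorem. For points $\xi^1,\xi^2$ within distance $|v-u|$ of $u$, this gives

$$\Gamma(v)-\Gamma(u)=\sum_k\partial_k\Gamma(\xi^k)(v_k-u_k)=-\tau_n\sum_k\lambda_k(\xi^k)+o(\tau_n)=-\tau_n\sum_k\lambda_k(u)+o(\tau_n).$$

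The last two steps use the uniform continuity of $\alpha_k$ and $\lambda_k$. Substituting into (A.3) gives the stated derivative, which is linear and has norm at most 3. ∎

### A.3 Proof of Theorem 1

We use two textbook facts from van der Vaart (1998).

- *Bracketing* (Theorem 19.5 and Lemma 18.15). A class of functions whose $L^2(P)$ bracketing numbers grow polynomially is Donsker. Its Gaussian limit has paths that are uniformly continuous for the $L^2(P)$ distance.
- *Delta method* (Theorem 20.8). If $\sqrt n(T_n-\theta)\Rightarrow T$, and $\phi$ is Hadamard differentiable at $\theta$ tangentially to a set in which $T$ takes its values, then $\sqrt n(\phi(T_n)-\phi(\theta))\Rightarrow\phi'_\theta(T)$.

Let $\varphi_y$ be any one of the four families

$$1\{Y\le y\},\qquad m_y(X^*),\qquad w(X)1\{Y\le y\},\qquad w(X)m_y(X).$$

Each is bounded and nondecreasing in $y$. By (1), its mean is $G(y)$, where $G=F$ for the first family and $G=F^*$ for the others. Hence

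$$\mathrm E(\varphi_y-\varphi_{y'})^2\lesssim G(y\vee y')-G(y\wedge y')\le\sum_k|G_k(y_k)-G_k(y_k')|.$$

Cutting each axis into $N$ intervals of equal $G_k$-probability thus gives $N^2$ brackets of size $O(N^{-1/2})$. So the union of the four families is Donsker. The same inequality shows that the limit for each family is a continuous function of $\mathbf G(y)$.

Now $\psi_y$ is a linear combination of the last three families and has mean $F^*(y)$. Also $\sqrt n\sup_y|B_n(y)|\to0$ by B and E2. Proposition 1 therefore gives

$$\sqrt n\,\big(\widehat F-F,\ \widehat F^*-F^*\big)\Rightarrow(\mathbb G,\mathbb G^*),\tag{A.4}$$

a tight centered Gaussian process with the covariance function of $(1\{Y\le y\},\psi_y(Z))$. Both $1\{Y\le y\}$ and $\psi_y(Z)$ are constant when $y\in\{-\infty,\infty\}^2$, so the limit lies in $\mathbb T_F\times\mathbb T_{F^*}$.

Proposition 2 and the delta method for the map $(\Phi,\Phi)$ prove the first claim, with $(\mathbb C,\mathbb C^*)=(\Phi'_F(\mathbb G),\Phi'_{F^*}(\mathbb G^*))$. The delta method for $(\nu,\nu)$ proves the second. Both limits are continuous linear images of $(\mathbb G,\mathbb G^*)$, so they are tight and centered Gaussian. ∎

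### A.4 Lemmas

**Lemma 1.** *Let Assumption B hold, and let $\phi=\phi_n$ satisfy*

$$|\phi(x',x)|\le Mh^{-d},\qquad\mathrm E|\phi(X,x)|\le M,\qquad\mathrm E|\phi(x',X^*)|\le M$$

*for all $(x',x)\in\mathcal X\times\mathcal X^*$. Put $\phi_{ij}=\phi(X_i,X_j^*)$ and*

$$\Delta_j=\frac1n\sum_i\phi_{ij}-\int\phi(x',X_j^*)f(x')\,dx',\qquad\Delta_i'=\frac1n\sum_j\phi_{ij}-\int\phi(X_i,x)f^*(x)\,dx.$$

*Then, with constants depending only on $M$:*

*(i) $\|\Delta_j\|_4+\|\Delta_j'\|_4\lesssim\delta$, and $\max_j(|\Delta_j|+|\Delta_j'|)=o_p(1)$;*

*(ii) $\big\|n^{-2}\sum_{i,j}\phi_{ij}-\mathrm E\phi_{12}\big\|_2\lesssim n^{-1/2}$.*

*Proof.* (i) Write $n\Delta_j$ as a sum over $i$. Given $X_j^*$, the terms with $i\ne j$ are independent and centered, with second moments $O(h^{-d})$ and fourth moments $O(h^{-3d})$. The fourth moment of their sum is therefore $O(n^2h^{-2d}+nh^{-3d})=O(n^4\delta^4)$. The term with $i=j$ is $O(h^{-d})=O(n\delta^2)$. Hence $\|\Delta_j\|_4\lesssim\delta$, and $\mathrm E\max_j\Delta_j^4\lesssim n\delta^4\to0$. Exchanging the roles of $X$ and $X^*$ gives the same bounds for $\Delta_j'$.

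(ii) The terms with $i=j$ contribute $O(\delta^2)=o(n^{-1/2})$. Two off-diagonal terms with no common index are independent. If they have exactly one common index, they are independent given that observation and have conditional means bounded by $M$, so their covariance is $O(1)$. There are $O(n^3)$ such pairs. The remaining $O(n^2)$ pairs have covariance at most $\mathrm E\phi_{12}^2\le M^2h^{-d}$. The variance of the off-diagonal part is thus $O(n^{-1}+n^{-2}h^{-d})=O(n^{-1})$. ∎

The second lemma is a standard maximal inequality, which we derive for completeness.

**Lemma 2.** *There is a universal constant $M$ such that, for independent random vectors $Y_1,\dots,Y_n$ in $\mathbb R^2$ and real numbers $a_1,\dots,a_n$,*

$$\mathrm E\sup_y\Big|\sum_ia_i\big[1\{Y_i\le y\}-P(Y_i\le y)\big]\Big|\le M\Big(\sum_ia_i^2\Big)^{1/2}.$$

*Proof.* Assume $\sum_ia_i^2=1$. Let $S(y)=\sum_i\sigma_ia_i1\{Y_i\le y\}$, where the $\sigma_i$ are independent random signs. By symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6), the left side is at most $2\,\mathrm E\sup_y|S(y)|$.

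Condition on the $Y_i$, and let $Q$ be the CDF with mass $a_i^2$ at $Y_i$. Then $S$ vanishes at $(-\infty,-\infty)$ and is sub-Gaussian for the semimetric $\rho\le1$ given by

$$\rho(y,y')^2=\sum_ia_i^2\big|1\{Y_i\le y\}-1\{Y_i\le y'\}\big|\le\sum_k|Q_k(y_k)-Q_k(y_k')|.$$

Cut $[0,1]^2$ into squares of side at most $\epsilon^2/2$ and take their preimages under $y\mapsto(Q_1(y_1),Q_2(y_2))$. This shows that the covering numbers of $\rho$ satisfy $N(\epsilon)\le9\epsilon^{-4}$ for $\epsilon\le1$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the conditional mean of $\sup_y|S(y)|$ by a universal multiple of $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon$, and hence by a universal constant. ∎
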